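# THE CAPACITY OF THE FORGETRON: WHEN THE LOGARITHM IS NECESSARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Forgetron algorithms of Dekel, Shalev-Shwartz and Singer are kernel Perceptrons that store at most $B$ examples. For kernels bounded by one, all three variants (basic, self-tuned and greedy) are known to compete with hypotheses of squared norm up to $(B+1)/(16\log(B+1))$. We determine how far this guarantee can be extended. As $B\to\infty$, the worst-case threshold on the squared norm is $(1/4+o(1))B/\log B$ for the basic Forgetron and $(128/47+o(1))B/\log B$ for the self-tuned Forgetron. In our main counterexample, a noisy prefix of at most $2B$ rounds makes the self-tuned Forgetron err forever on a periodic, separable sequence. In contrast, the unmodified greedy Forgetron competes with every hypothesis of squared norm below $5(B+1)/12$, which is optimal up to a constant factor. The logarithm is therefore a true limitation of two variants and an artifact of the analysis of the third.

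**Key words.** online classification, kernel methods, memory budget, mistake bounds, lower bounds

**AMS subject classifications.** 68T05, 68Q32

## 1. Introduction.

The kernel Perceptron stores every example that it misclassifies, so on noisy data its memory grows without limit. Crammer, Kandola and Singer [2] proposed discarding examples in order to respect a budget $B$. The first mistake bound under a strict budget was proven by Dekel, Shalev-Shwartz and Singer [3]. Their Forgetron shrinks all weights before it discards an example, and it comes in three variants. The *basic* variant shrinks at a prescribed rate, caps the norm of its hypothesis, and discards the oldest example. The *self-tuned* variant also discards the oldest example, but shrinks only as much as a running estimate of the damage requires. The *greedy* variant first looks for an example that can be discarded without shrinking.

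The three variants share one guarantee, which covers competitors of squared norm at most $(B+1)/(16\log(B+1))$. A counterexample in [3] rules out squared norm $B+1$, and closing the gap is posed there as an open problem.

Progress on this gap has come from other algorithms. Cavallanti, Cesa-Bianchi and Gentile [1] reach norms of order $\sqrt B$, in expectation, by discarding a random example. Liao et al. [4] reach norm $\sqrt B/4$ deterministically with Ahpatron, which discards half of its examples and projects them onto the rest. Sutskever [7] simplified the analysis of the Forgetron by treating shrinking as regularization, and obtained similar bounds. To our knowledge, it has not been decided for any variant of the Forgetron whether the logarithm is necessary.

We decide this for all three. Call the supremum of the norms against which an algorithm has a relative mistake bound its *capacity*. For kernels bounded by one, and with the parameters used in [3], we prove the following.

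| Variant | Squared capacity |
|---|---|
| basic | $(1/4+o(1))\,B/\log B$ |
| self-tuned | $(128/47+o(1))\,B/\log B$ |
| greedy | between $\frac5{12}(B+1)$ and $B+1$ |

The main construction concerns the self-tuned variant. That shrinking at a fixed rate restricts the margins a Perceptron can handle is a familiar idea; see [6]. However, the self-tuned Forgetron chooses its own rate, and on data that are separable with norm below $\sqrt B$ it never shrinks at all. We show that a finite amount of noise can lock it into a harmful rate, which then persists after every noisy example has been discarded. The discussion in [3] suggests that removing the oldest example protects against manipulation, while greedy removal invites it. In terms of capacity, the ranking is the reverse.

Sec. 2 defines the algorithms, and Sec. 3 proves an inequality common to all of them. Sec. 4 treats the basic variant. Sec. 5 and Sec. 6 give the matching bounds for the self-tuned variant, and Sec. 7 treats the greedy variant. Sec. 8 discusses what remains open.

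## 2. Problem Setting.

Let $K$ be a kernel with $K(\mathbf x,\mathbf x)\le1$ for all $\mathbf x$, and let $\mathcal H_K$ be its Hilbert space. We represent the example $(\mathbf x_t,y_t)$ by $z_t=y_tK(\mathbf x_t,\cdot)$, so the margin of $f$ on it is $\langle f,z_t\rangle$. Any sequence $z_t$ in a Euclidean unit ball arises from the linear kernel, with any labels, by setting $\mathbf x_t=y_tz_t$.

As in [3], round $t$ is a *mistake* if $\langle f_t,z_t\rangle\le0$, where $f_t$ is the current hypothesis. In our constructions the labels can be chosen so that ties are actual errors. Other rounds leave the algorithms unchanged, so we delete them and number the mistakes $1,\dots,M$. For a competitor $g\in\mathcal H_K$, let $\ell_t=\max\{0,1-\langle g,z_t\rangle\}$ and $L=\sum_t\ell_t$. We write $n=B+1$, and logarithms are natural.

The hypothesis is $f_t=\sum_{j\in I_t}\sigma_{j,t}z_j$, where the active set $I_t$ is initially empty. An update has three steps.

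1. Set $I'_t=I_t\cup\{t\}$, $\sigma_{t,t}=1$ and $f'_t=f_t+z_t$.
2. Multiply all weights by a coefficient $\phi_t\in(0,1]$.
3. If $|I'_t|=n$, remove an index $r_t\in I_t$.

The removed weight and the *damage* of the removal are

$$\lambda_t=\phi_t\sigma_{r_t,t},\qquad \Psi_t=\Psi\big(\lambda_t,\ \phi_t\langle f'_t,z_{r_t}\rangle\big),\qquad\text{where }\ \Psi(\lambda,\mu)=\lambda^2+2\lambda-2\lambda\mu .$$

Both are zero on rounds without a removal.

The **basic** Forgetron removes the oldest example and uses

$$\phi_t=\min\Big\{n^{-1/(2n)},\ \frac{U_0}{\|f'_t\|}\Big\},\qquad U_0=\frac14\sqrt{\frac n{\log n}} . \tag{2.1}$$

The other two variants have a parameter $c$, which equals $15/32$ in [3]. We allow any $c\in(0,1)$. Define the *slack* $s_t=ct-\sum_{j<t}\Psi_j$. Both variants set $\phi_t=1$ on rounds without a removal, and otherwise

$$\phi_t=\max\big\{x\in(0,1]:\ \Psi\big(x\sigma_{r_t,t},\ x\langle f'_t,z_{r_t}\rangle\big)\le s_t\big\}. \tag{2.2}$$

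The **self-tuned** Forgetron removes the oldest example. The **greedy** Forgetron minimizes $\Psi(\sigma_{j,t},\langle f'_t,z_j\rangle)$ over $j\in I_t$. It removes a minimizer if the minimum is at most $c$, and the oldest example otherwise. By induction and continuity, both variants satisfy

$$\sum_{t\le M}\Psi_t\le cM,\qquad s_t\ge c,\qquad \phi_t<1\ \Rightarrow\ \Psi_t=s_t . \tag{2.3}$$

The *capacity* of an algorithm with budget $B$ is the supremum of all $U$ with the following property: for some finite $C$, the bound $M\le C(1+L)$ holds for every kernel as above, every sequence, and every $g$ with $\|g\|\le U$.

For $B\ge83$ and $c=15/32$, all three variants satisfy $M\le2\|g\|^2+4L$ whenever $\|g\|\le U_0$ [3]. Their capacity is at most $\sqrt n$, since an adversary with $n$ orthonormal vectors can always present one that is inactive [3, Sec. 2].

## 3. Accounting for Weight and Norm.

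We begin by rearranging the analysis of [3, Lemma 5.2] in the manner of Novikoff's proof [5], tracking total weight and squared norm separately. Define

$$\rho_t=\|f'_t\|,\qquad W_t=\sum_{j\in I'_t}\sigma_{j,t},\qquad \Lambda_t=\sum_{j\in I'_t}\sigma_{j,t}\ell_j .$$

We append a fictitious round $M+1$, which inserts nothing and has $\phi_{M+1}=0$. Since $1\le\ell_j+\langle g,z_j\rangle$ for all $j$, every $t\le M+1$ satisfies

$$W_t\le\Lambda_t+\|g\|\rho_t . \tag{3.1}$$

**LEMMA 3.1.** *For any choice of shrinking coefficients and removed indices, $\sum_{t\le M+1}(1-\phi_t)\Lambda_t\le L$. Moreover, for every $\alpha>0$,*

$$(2\alpha-1)M-\sum_{t\le M}\big(\Psi_t+2(\alpha-1)\lambda_t\big)\ \le\ \sum_{t\le M+1}(1-\phi_t)\big(2\alpha W_t-(1+\phi_t)\rho_t^2\big). \tag{3.2}$$

*The right-hand side is at most*

$$\alpha^2\|g\|^2+2\alpha L+\sum_{t\le M}D_t,\qquad\text{where }\ D_t=2\alpha\|g\|(1-\phi_t)\rho_t-(1-\phi_t^2)\rho_t^2 . \tag{3.3}$$

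*Proof.* Example $j$ enters with weight 1, loses weight $(1-\phi_t)\sigma_{j,t}$ on each round $t$ with $j\in I'_t$, and loses the remainder when it is removed. Multiplying by $\ell_j$ and summing over $j$ gives the first claim. Summing without this factor gives

$$\sum_{t\le M+1}(1-\phi_t)W_t=M-\sum_{t\le M}\lambda_t . \tag{3.4}$$

Since round $t\le M$ is a mistake, $\rho_t^2\le\|f_t\|^2+1$. Expanding the norm of $f_{t+1}=\phi_tf'_t-\lambda_tz_{r_t}$ gives $\|f_{t+1}\|^2\le\phi_t^2\rho_t^2+\Psi_t-2\lambda_t$. These inequalities telescope to

$$\sum_{t\le M+1}(1-\phi_t^2)\rho_t^2\le M+\sum_{t\le M}(\Psi_t-2\lambda_t).$$

Subtracting this from $2\alpha$ times Eq. (3.4) proves Eq. (3.2). To obtain Eq. (3.3), apply Eq. (3.1) and the first claim, and use $2\alpha\|g\|\rho-\rho^2\le\alpha^2\|g\|^2$ on round $M+1$. □

With $\alpha=1$ and no shrinking or removal, the lemma gives the Perceptron bound $M\le\|g\|^2+2L$.

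## 4. The Basic Forgetron.

Asymptotically, the radius $U_0$ can be doubled for the basic variant, and no more.

**THEOREM 4.1.** *Fix $\eta\in(0,1)$. For all sufficiently large $B$, the basic Forgetron has the following properties.*

*(i) If $\|g\|\le(2-\eta)U_0$, then $M\le(2\|g\|^2+4L)/\eta$.*

*(ii) It errs on every round of some infinite sequence in the unit ball of $\mathbb R^3$, on which a competitor of norm $(2+2\eta)U_0$ has zero loss.*

*Proof.* A removed example has been shrunk $n$ times, so $\lambda_t\le n^{-1/2}$. Also $\phi_t\rho_t\le U_0$. Setting $\omega=(3+2U_0)/\sqrt n=o(1)$, we get

$$\Psi_t\le\omega,\qquad \big|\,\|f_{t+1}\|^2-\phi_t^2\rho_t^2\,\big|\le\omega,\qquad \rho_t^2\le U_0^2+1+\omega .$$

We have $1-n^{-1/(2n)}\le1/(32U_0^2)$. If $\rho_t>U_0$, then $1-U_0/\rho_t\le(\rho_t^2-U_0^2)/(2U_0^2)$. Hence Eq. (2.1) implies

$$1-\phi_t\le\frac{1+\omega}{2U_0^2}. \tag{4.1}$$

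For (i), apply Lemma 3.1 with $\alpha=1$. Maximizing over $\rho_t$ and using Eq. (4.1),

$$D_t\le\|g\|^2\,\frac{1-\phi_t}{1+\phi_t}\le(1-\eta/2)^2+o(1).$$

Thus $\Psi_t+D_t\le1-\eta/2$ for large $B$, and (i) follows.

For (ii), fix a unit vector $u$, and let $\gamma=1/((2+2\eta)U_0)$ and $g=u/\gamma$. On each round we present a unit vector $z_t\perp f_t$ with $\langle u,z_t\rangle=\gamma$. Let $w_t$ be the total weight in $f_t$, so that $\langle u,f_t\rangle=\gamma w_t$. We show by induction that $z_t$ exists and that $w_t\le(2+\eta)\|f_t\|^2$.

The inequality holds for $t=1$. If it holds on round $t$, then

$$0\le\langle u,f_t\rangle\le\Big(\frac{2+\eta}{2+2\eta}+o(1)\Big)\|f_t\| .$$

The projection of $u$ onto $f_t^\perp$ therefore has length bounded away from zero, and this length exceeds $\gamma$ for large $B$. Since $f_t^\perp$ has dimension at least two, $z_t$ exists. Now $\rho_t^2=\|f_t\|^2+1$ and $w_{t+1}\le\phi_t(w_t+1)$, so

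$$(2+\eta)\|f_{t+1}\|^2-w_{t+1}\ \ge\ \phi_t\big(1+\eta-(2+\eta)(1-\phi_t)\rho_t^2\big)-3\omega .$$

By Eq. (4.1), $(1-\phi_t)\rho_t^2\le\frac12+o(1)$. The right-hand side is thus at least $\eta/2-o(1)>0$. □

## 5. The Self-Tuned Forgetron.

We next extend the guarantee of the self-tuned variant to the range that Sec. 6 will show to be maximal.

**THEOREM 5.1.** *Fix $c,\eta\in(0,1)$. For all sufficiently large $B$, and every $g$ with*

$$\|g\|^2\le(1-\eta)\,\frac{4}{1+c}\cdot\frac B{\log B},$$

*the self-tuned Forgetron satisfies $M\le(2\|g\|^2+8L)/\min\{1-c,\eta\}$.*

Following [3, Sec. 4 and Lemma 6.1], we charge only for shrinking that takes place inside a ball. Let

$$h_t=\max\Big\{0,\ \log\frac{\min\{\rho_t,\sqrt n\}}{\phi_t\rho_t}\Big\},$$

with $h_t=0$ if $\rho_t=0$ or $t\notin\{1,\dots,M\}$. Define

$$S_t=\sum_{j=t-B}^th_j,\qquad H=\log\frac{3+2\sqrt n}c=\Big(\frac12+o(1)\Big)\log B .$$

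**LEMMA 5.2.** *For the self-tuned Forgetron, $\lambda_t\le e^{-S_t}$ for $1\le t\le M$, and $S_t\le H$ for all $t$.*

*Proof.* If round $t$ has a removal, then $\lambda_t=\prod_{j=t-B}^t\phi_j$. The first claim follows because $h_j\le\log(1/\phi_j)$.

Suppose that $h_j>0$. Then $\phi_j<1$ and $\phi_j\rho_j<\sqrt n$, so Eq. (2.3) gives $c\le\Psi_j\le\lambda_j(3+2\sqrt n)$. Hence $S_j\le\log(1/\lambda_j)\le H$. For any $t$ with $S_t>0$, let $j\le t$ be the last index with $h_j>0$. Then $S_t\le S_j\le H$. □

*Proof of Thm. 5.1.* Let $\alpha=1+c$ and $G=\alpha\|g\|$. For large $B$ we have $G\le\sqrt n$. Write

$$D_t=\int_{\phi_t\rho_t}^{\rho_t}2(G-x)\,dx .$$

The integrand is at most $G^2/(2x)$, and it is non-positive for $x\ge\sqrt n$. Therefore $D_t\le G^2h_t/2$. Each $h_j$ appears in exactly $n$ of the sums $S_t$, so Lemma 5.2 gives $n\sum_th_t\le\sum_{t\le M}S_t+BH$. Combining this with Lemma 3.1 and Eq. (2.3),

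$$(1+c)M\ \le\ G^2\Big(1+\frac H2\Big)+2\alpha L+\sum_{t\le M}\Big(2c\,e^{-S_t}+\frac{G^2S_t}{2n}\Big).$$

Each summand is a convex function of $S_t\in[0,H]$. It equals $2c$ at $0$, and is at most $(1+c)(1-\eta)+o(1)$ at $H$. For large $B$ it is therefore at most $1+c-\min\{1-c,\eta\}$. Also $G^2(1+H/2)\le2B$ for large $B$. We conclude that

$$\min\{1-c,\eta\}\,M\le2B+4L .$$

The first $B$ updates are Perceptron updates. If $M\ge B$, the Perceptron bound gives $B\le\|g\|^2+2L$, which we substitute above. If $M<B$, the Perceptron bound applies to $M$ itself. □

## 6. A Sequence from Which the Self-Tuned Forgetron Never Recovers.

We now prove the matching lower bound.

**THEOREM 6.1.** *Fix $c\in(0,1)$ and $\eta\in(0,1/10]$. For all sufficiently large $B$, there are an infinite sequence in the unit ball of $\mathbb R^{5B}$ and a competitor $g$ with*

$$\|g\|^2=\frac{4+o(1)}{1+c-4\eta}\cdot\frac B{\log B},\qquad L\le2B,$$

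*such that the self-tuned Forgetron errs on every round. After at most $2B$ rounds, the sequence is periodic and $g$ has margin 1 on every example.*

Together with Thm. 5.1, this shows that the squared capacity is $(4/(1+c)+o(1))B/\log B$. For $c=15/32$ the constant is $128/47$, and no other $c\in(0,1)$ removes the logarithm.

The idea is to give each example a short component, of length $a$, that rotates in a plane by a small angle $\theta$ per round. These components add up to a vector of length about $a/\theta$, nearly orthogonal to the newest of them. We choose $\theta$ so that this vector points against the oldest one. The oldest example then looks badly misclassified, and the algorithm responds by shrinking at a rate of about $\log B/(2B)$. At this rate the hypothesis never accumulates enough weight in the direction of $g$. The remaining task is to steer the algorithm from its initial state exactly into this regime.

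**Parameters.** Throughout this section, $O(\cdot)$ and $o(\cdot)$ refer to $B\to\infty$ with $c$ and $\eta$ fixed, uniformly over rounds. The letter $i$ denotes the imaginary unit. Set

$$\delta=\frac{\log^2B}{\sqrt B},\qquad \phi=\delta^{1/B},\qquad \beta=\sqrt{\tfrac12-\eta},$$

$$\Gamma=\frac{1+c}2-2\eta,\qquad \gamma=\sqrt{\Gamma(1-\phi)},\qquad \xi=\frac1{\sqrt B\,(\log B)^{1/4}} .$$

Let $\theta$ be the least number with $\theta\ge\log B/\sqrt B$ and $e^{i\theta B}=-i$. Then $\theta=(1+o(1))\log B/\sqrt B$ and $1-\phi=(1+o(1))\log B/(2B)$. It follows that

$$1-\phi=O(\theta^2),\quad \theta=o(\delta),\quad \xi^2B=o(1),\quad \frac{\xi\gamma}{1-\phi}=o(1),\quad \xi\gamma B\to\infty . \tag{6.1}$$

Finally, let $N=\lceil cB/2\rceil$ and define $\nu$ by $3-2\nu=c+cB/N$. For large $B$ we have $\nu\in(0,1)$.

**The sequence.** We use four mutually orthogonal spaces, of total dimension at most $5B$:

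- a *line* spanned by a unit vector $u$;
- a *plane*, identified with $\mathbb C$ under $\langle v,w\rangle=\mathrm{Re}(v\bar w)$;
- a *chain* space with orthonormal basis $\mathbf e_j$, indexed modulo $4B$;
- $N+1$ auxiliary coordinates.

For convenience, the rounds are numbered starting from $-B-N$. The slack is still $c$ times the number of mistakes so far, minus the earlier damage.

The first $N+1$ examples lie along distinct auxiliary coordinates. The first $N$ of them have squared norm $\nu$, and the last, $z_{-B}$, has squared norm $1/2$. The remaining examples are

$$z_r=-\xi u+\tfrac2c\,b_re^{i\theta r}+\beta(\mathbf e_r-\mathbf e_{r-1})+\kappa_r\mathbf e_{r+B}\qquad(-B<r\le0),$$

$$z_t=\gamma u+a\,e^{i\theta t}+\beta(\mathbf e_t-\mathbf e_{t-1})\qquad(t\ge1).$$

The numbers $a>0$ and $\kappa_r$ are chosen below, and

$$b=\frac{c\,\theta}{2\delta a},\qquad b_r=b\,(\phi^{-r}-\delta)\quad(-B\le r\le0).$$

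Note that $b_{-B}=0$, and that $z_t$ has period $4B$ for $t\ge1$. Examples at most $B$ rounds apart use chain indices that differ by at most $2B+1$. Reducing indices modulo $4B$ therefore does not affect their inner products.

**The planned run.** Consider the run that updates on every round, removes the oldest example, and uses the coefficients

$$\phi_t=1\ \ (t<0),\qquad \phi_0=c/2,\qquad \phi_t=\phi\ \ (t\ge1).$$

Until the proof of Thm. 6.1, all hypotheses and weights refer to this run. For $t\ge1$, write $r=t-B$ and $\sigma=\sigma_{r,t}$. Then $I'_t=\{r,\dots,t\}$, with weights

$$\sigma_{j,t}=\phi^{t-j}\ \ (j\ge1),\qquad \sigma_{j,t}=\tfrac c2\,\phi^{t-1}\ \ (j\le0).$$

We want $\Psi_t=c$ for all $t\ge1$, which is equivalent to

$$\langle f'_t,z_r\rangle=\frac\sigma2+\frac1\phi\Big(1-\frac c{2\phi\sigma}\Big). \tag{6.2}$$

Let $P_t$ be the plane component of $f'_t$. By the choice of $\theta$, the vector $e^{i\theta r}=ie^{i\theta t}$ is orthogonal to $e^{i\theta t}$. All our estimates of $P_t$ come from the following lemma.

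**LEMMA 6.2.** *For $q\in\{\phi,1\}$ and all integers $m\ge0$,*

$$\sum_{k=0}^mq^ke^{-i\theta k}=\frac{1-q^me^{-i\theta m}}{i\theta}+O(1).$$

*Proof.* With $\zeta=qe^{-i\theta}$, the sum equals $(1-\zeta^m)/(1-\zeta)+\zeta^m$. By Eq. (6.1), $1-\zeta=i\theta+O(\theta^2)$, so $1/(1-\zeta)=1/(i\theta)+O(1)$. □

We first use $a$ to satisfy Eq. (6.2) in the periodic regime.

**LEMMA 6.3.** *There is $a>0$ for which Eq. (6.2) holds for all $t>B$. It satisfies*

$$a^2=\frac{c\,\theta}{2\delta}\,(1+O(\delta))=o(1),\qquad b=a\,(1+O(\delta)). \tag{6.3}$$

*Proof.* For $t>B$ we have $\sigma=\delta$, and Lemma 6.2 gives

$$P_t=ae^{i\theta t}\sum_{k=0}^B\phi^ke^{-i\theta k}=-\frac a\theta\,e^{i\theta r}-\frac{a\delta}\theta\,e^{i\theta t}+O(a). \tag{6.4}$$

The plane thus contributes $-a^2(1/\theta+O(1))$ to $\langle f'_t,z_r\rangle$, where the coefficient of $a^2$ depends on neither $a$ nor $t$. The line contributes $\gamma^2\sum_{k=0}^B\phi^k\le\Gamma$, and the chain contributes $\beta^2(2\delta-\delta/\phi)$. Hence Eq. (6.2) is the same equation for all $t>B$, and it is linear in $a^2$:

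$$a^2\Big(\frac1\theta+O(1)\Big)=\frac c{2\delta}+O(1).$$

Its solution satisfies Eq. (6.3), because $\theta=o(\delta)$. □

We fix this $a$ and turn to the transition. Applying Lemma 6.2 with both values of $q$ gives, for $-B\le p\le m\le0$,

$$\sum_{j=p}^mb_je^{i\theta j}=\frac{b_me^{i\theta m}-b_pe^{i\theta p}}{i\theta}+O(a). \tag{6.5}$$

For $1\le t\le B$, we sum separately over the indices $j\ge1$ and $j\le0$ and obtain

$$P_t=\frac{ae^{i\theta t}+\phi^{t-1}(b_0-ae^{i\theta})-\phi^{t-1}b_re^{i\theta r}}{i\theta}+O(a).$$

By Eq. (6.3), $b_0-ae^{i\theta}=O(a\delta)$ and $a\delta/\theta=O(1/a)$. Therefore,

$$P_t=-\frac a\theta\,e^{i\theta r}-\frac{\phi^{t-1}b_r}\theta\,e^{i\theta t}+O\Big(a+\frac{\phi^t}a\Big)\qquad(1\le t\le B). \tag{6.6}$$

For the same range of $t$, the definition of $b_r$ gives

$$\frac{ab_r}\theta=\frac c2\,(\phi^{-t}-1),\qquad 0\le b_r\le b,\qquad b_r\phi^t\le b\delta . \tag{6.7}$$

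**LEMMA 6.4.** *For large $B$, there are $\kappa_r\in[-2\eta,2\eta]$ for which Eq. (6.2) holds for all $1\le t\le B$.*

*Proof.* Here $\sigma=\frac c2\phi^{t-1}\le\frac12$. Since $(1-\phi)/\delta=o(1)$, the right-hand side of Eq. (6.2) is

$$\frac\sigma2+1-\phi^{-t}+o(1).$$

The left-hand side has three parts. The line contributes at most $\xi(\gamma/(1-\phi)+\xi B)=o(1)$ in absolute value. By Eq. (6.6) and Eq. (6.7), the plane contributes

$$\tfrac2c\,b_r\langle P_t,e^{i\theta r}\rangle=1-\phi^{-t}+O(a^2+\delta).$$

In the chain, $z_r$ overlaps only with itself, $z_{r+1}$ and $z_t$. The contribution is

$$\sigma(2\beta^2+\kappa_r^2)-\beta^2\sigma_{r+1,t}+\beta\kappa_r .$$

If $r<0$ then $\sigma_{r+1,t}=\sigma$, and if $r=0$ then both weights are $O(\delta)$. Thus Eq. (6.2) reduces to

$$\sigma\kappa_r^2+\beta\kappa_r=\eta\sigma+o(1),$$

where the right-hand side depends on none of the $\kappa_j$. Since $\beta\ge0.6$ and $\eta\le0.1$, the left-hand side is at most $-\eta$ at $\kappa_r=-2\eta$ and at least $\eta$ at $\kappa_r=2\eta$. A solution exists by continuity. □

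The sequence is now fully specified. We check that every planned update is triggered.

**LEMMA 6.5.** *For large $B$, every round satisfies $\|z_t\|\le1$ and $\langle f_t,z_t\rangle\le0$.*

*Proof.* The auxiliary examples have norm below 1. Every other example has squared norm at most $2\beta^2+4\eta^2+o(1)=1-2\eta+4\eta^2+o(1)<1$. For the margins, we distinguish four ranges of rounds.

*Rounds $t\le-B+1$.* The example is orthogonal to all earlier ones, so its margin is zero.

*Rounds $-B+1<t\le0$.* The examples $-B+1,\dots,t-1$ are active with weight 1. The line contributes at most $\xi^2B=o(1)$, and the chain contributes $-\beta^2$. By Eq. (6.5) with $p=-B$, the plane component of $f_t$ is $\frac2cb_te^{i\theta t}/(i\theta)+O(a)$. Its main term is orthogonal to $e^{i\theta t}$, so the plane contributes $O(a^2)$. The margin is $-\beta^2+o(1)<0$.

*Rounds $1\le t\le B$.* The line contributes at most

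$$\Gamma-\tfrac c2\,\xi\gamma\,(B-t+1)\,\phi^{t-1}.$$

By Eq. (6.6) and Eq. (6.7), the plane contributes

$$a\langle P_t,e^{i\theta t}\rangle-a^2=-\tfrac c2+O(\phi^t)+o(1).$$

The chain contributes $-\beta^2\sigma_{t-1,t}+\beta\kappa_r\sigma=-\beta^2+O(\phi^t)+o(1)$. Since $\Gamma-c/2-\beta^2=-\eta$, there is a constant $C_0$, independent of $B$ and $t$, such that

$$\langle f_t,z_t\rangle\le-\eta+o(1)+\phi^{t-1}\Big(C_0-\tfrac c2\,\xi\gamma\,(B-t+1)\Big).$$

For $t\le B/2$ the last term is negative, because $\xi\gamma B\to\infty$. For $t>B/2$ it is at most $O(\sqrt\delta)=o(1)$. In both cases the margin is negative.

*Rounds $t>B$.* The line contributes at most $\Gamma$, and the chain contributes $-\beta^2\phi$. By Eq. (6.3) and Eq. (6.4), the plane contributes $-c/2+o(1)$. The margin is at most $-\eta+o(1)<0$. □

*Proof of Thm. 6.1.* We show by induction that the self-tuned Forgetron follows the planned run. By Lemma 6.5, it errs on each round as long as it has followed the plan so far. It remains to check its shrinking coefficients.

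The first $B$ rounds involve no removal. On rounds $-N,\dots,-1$, the first $N$ auxiliary examples are removed. Without shrinking, each has damage $3-2\nu$. For $j\le N$,

$$j(3-2\nu)=cj+cBj/N\le c(B+j),$$

with equality at $j=N$. Hence these rounds do not shrink, and $s_0=c$.

On round 0 the removed example is $z_{-B}$. The damage under a coefficient $x$ is $\Psi(x,x/2)=2x$. So $\phi_0=c/2$, $\Psi_0=c$ and $s_1=c$.

Now let $t\ge1$ and assume that $s_t=c$. The damage under a coefficient $x$ has the form $Ax^2+2\sigma x$. By Lemmas 6.3 and 6.4, it equals $c$ at $x=\phi$. Since $2\sigma\phi<c$, we have $A>0$, so the damage is strictly increasing for $x>0$. Therefore Eq. (2.2) selects $\phi_t=\phi$, and $s_{t+1}=c$. This completes the induction.

Finally, let $g=u/\gamma$. Its squared norm is $1/(\Gamma(1-\phi))$, which has the stated form. Its margin is 1 on all rounds $t\ge1$. Its loss on the $N+1+B$ earlier rounds is $N+1+B(1+\xi/\gamma)$, which is at most $2B$ for large $B$. □

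The amount of noise in Thm. 6.1 is optimal up to a constant factor. If $\|g\|^2+2L<B$, the Perceptron bound shows that the budget is never filled.

## 7. The Greedy Forgetron.

In the run above, most active examples have tiny weights, and the algorithm keeps shrinking because it inspects only the oldest one. The greedy variant shrinks only after inspecting all of them. We show that this happens only when the total weight is of order $B$.

**LEMMA 7.1.** *If the greedy Forgetron has $\phi_t<1$ on a round $t\le M$, then $3W_t\ge cn+2\rho_t^2$.*

*Proof.* Every $j\in I_t$ satisfies $\Psi(\sigma_{j,t},\langle f'_t,z_j\rangle)>c$. Otherwise a minimizer would be removed, and $s_t\ge c$ would give $\phi_t=1$. The new example satisfies the same inequality, because $\langle f'_t,z_t\rangle\le1$ implies $\Psi(1,\langle f'_t,z_t\rangle)\ge1$. Summing over the $n$ indices in $I'_t$,

$$cn\le\sum_{j\in I'_t}(\sigma_{j,t}^2+2\sigma_{j,t})-2\Big\langle f'_t,\sum_{j\in I'_t}\sigma_{j,t}z_j\Big\rangle\le3W_t-2\rho_t^2 .\qquad □$$

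By Eq. (3.1), a large total weight together with a short hypothesis certifies that every competitor of small norm has suffered loss. This loss pays for the shrinking.

**THEOREM 7.2.** *Let $B\ge1$, $c\in(0,1)$ and $C>2$. For every $g$ with*

$$\|g\|^2\le\frac{4c\,(C-2)(2C-1)}{9C^2}\,(B+1), \tag{7.1}$$

*the greedy Forgetron satisfies*

$$M\le\frac{\|g\|^2+CL}{1-c}.$$

*Proof.* Lemma 3.1 with $\alpha=1$, together with Eq. (2.3), gives

$$(1-c)M\le\sum_{t\le M+1}(1-\phi_t)(2W_t-\rho_t^2).$$

Consider a round $t\le M$ with $\phi_t<1$. By Eq. (3.1) and then Lemma 7.1,

$$\begin{aligned}C\Lambda_t-(2W_t-\rho_t^2)&\ge(C-2)W_t+\rho_t^2-C\|g\|\rho_t\\&\ge\frac{2C-1}3\,\rho_t^2-C\|g\|\rho_t+\frac{(C-2)\,cn}3 .\end{aligned}$$

By Eq. (7.1), this quadratic in $\rho_t$ has a non-positive discriminant. Hence $2W_t-\rho_t^2\le C\Lambda_t$. For $t=M+1$, Eq. (3.1) gives $2W_t-\rho_t^2\le2\Lambda_t+\|g\|^2$. Summing these bounds and using $\sum_t(1-\phi_t)\Lambda_t\le L$ proves the theorem. □

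Taking $C=17/8$, and then letting $C\to\infty$, yields the following.

**COROLLARY 7.3.** *Let $c=15/32$ and $B\ge1$. The greedy Forgetron satisfies $M\le2\|g\|^2+4L$ whenever $\|g\|^2\le(B+1)/54$. Its capacity is at least $\sqrt{5(B+1)/12}$.*

Thus the bound of [3] holds, with the same coefficients, on a ball of radius proportional to $\sqrt{B+1}$. On the sequence of Thm. 6.1, the greedy Forgetron makes $O(B)$ mistakes, even with a suitable budget of order $B/\log B$.

The capacity in Corollary 7.3 exceeds $0.64\sqrt B$. For comparison, the worst-case guarantee of Ahpatron [4] covers norms up to $\sqrt B/4$, with a better coefficient on $L$ in that range, and uses a matrix with order $B^2$ entries. The greedy Forgetron needs no such matrix. If it stores the margin $\langle f_t,z_j\rangle$ of each active example, an update requires only the kernel values between the active examples and the inserted and removed ones. This takes $O(B)$ kernel evaluations and $O(B)$ additional memory.

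## 8. Discussion.

The three Forgetron variants have the same published guarantee but different memory requirements. To compete with norm $U$ in the worst case, the basic variant needs a budget of $(8+o(1))U^2\log U$, and the self-tuned variant needs $(47/64+o(1))U^2\log U$. For the greedy variant, a budget of $\lceil12U^2/5\rceil$ suffices. Up to the constant factor, the deterministic algorithm that [3] asks for was already described in that paper.

These are worst-case statements. Thm. 6.1 needs a very large budget and a precisely tuned sequence, so it does not conflict with the experiments in [3], where the self-tuned variant does better under random label noise. Two questions remain open. We have not determined the leading constant in the squared capacity of the greedy variant, which lies between $5/12$ and $1$. Our counterexamples also use the linear kernel, and we do not know whether the same thresholds hold for the Gaussian kernel.
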